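# Information-theoretic detectability thresholds of large regular module graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse stochastic block model whose $q$ equal clusters are connected according to an $a$-regular module graph with second eigenvalue $\lambda_2$. Let $q\to\infty$ after the number of vertices, with $a=q^{\alpha+o(1)}$, $(a/\lambda_2)^2=q^{\beta+o(1)}$ and $0<\beta\le\alpha<1$. We prove that every such structure is undetectable at any fixed average degree below the one at which an Erdős–Rényi graph acquires a subgraph with $1+\beta/(1-\alpha)$ edges per vertex. This bound is attained, and we determine all possible limits of the noiseless threshold. For nearly Ramanujan module graphs ($\beta=\alpha$) the limit is unique. For projective planes it is about $3.588$, although the linear stability threshold diverges.

## I. INTRODUCTION

A clustering algorithm returns a partition whether or not the data support one, so it is important to know when a hidden partition can be inferred at all. The usual test bed is the sparse stochastic block model [1]. For this model, the linear stability of belief propagation (BP) predicts a detectability threshold [2], known as the Kesten–Stigum threshold. It is exact for two symmetric clusters [3,4]. With many clusters, exhaustive search can succeed below it [5,6]. The true threshold has a variational description under convexity assumptions [7], and it is closely tied to hypothesis testing and mutual information [8].

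Much less is known explicitly about general modular patterns. Kawamoto and Kabashima [9] encoded a pattern by a *module graph* on the $q$ clusters. If this graph is $a$-regular with second eigenvalue $\lambda_2$, their analysis predicts that BP fails at every noise level when the average degree $c$ is below

$$c_{\rm KS}=(a/\lambda_2)^2 .$$

They left the information-theoretic limit open, and the standard bounds do not locate it. Without noise, the second-moment condition of Ref. [6] requires $c<2\log q/(q/a-1)$, which tends to zero for polynomially sparse module graphs. The entropy contraction criterion of Ref. [10] requires $c<\log q/\log(q/a)$. The first-moment argument [5,6] gives detectability above twice the latter value.

In this paper, we determine how much impossibility the three numbers $q$, $a$ and $\lambda_2$ guarantee when $q$ is large. Let $\kappa(r)$ be the average degree at which the densest subgraph of an Erdős–Rényi graph has $r$ edges per vertex, and put

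$$r_-=1+\frac{\log c_{\rm KS}}{\log(q/a)},\qquad r_+=1+\frac{\log a}{\log(q/a)}. \tag{1}$$

We show that the threshold is at least $(1-o(1))\kappa(r_-)$ for every regular module graph with $a\le q/2$ and $\lambda_2^2\le aq^{1-\Omega(1)}$ (Theorem 1). When $a$, $q/a$ and $c_{\rm KS}$ grow as fixed positive powers of $q$, the limits of the noiseless threshold fill exactly the interval between the limits of $\kappa(r_-)$ and $\kappa(r_+)$ (Theorem 2).

The function $\kappa$ comes from load balancing [11,12]. It also governs the detection of correlated random graphs [13] and rigidity percolation [14,15]. We borrow from Ding and Du [13] the use of dense subgraphs in first- and second-moment estimates. Our main contribution is the lower bound, which assumes no randomness or algebraic structure in the module graph. Its proof converts a BP fixed point with positive free energy into a dense subgraph of the Poisson tree.

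## II. STOCHASTIC BLOCK MODEL

Let $P$ be a symmetric stochastic $q\times q$ matrix, and put $K=qP$. Each of $N$ vertices receives an independent uniform label $\sigma_v\in[q]$. Each pair is then joined independently with probability $cK(\sigma_u,\sigma_v)/N$, which gives a graph $G$.

We write $\langle f\rangle$ for the uniform average of a function of the labels, and norms refer to this average. We denote by $\lambda$ the $L^2$ operator norm of $P$ on functions of mean zero.

A regular module graph is a symmetric $0/1$ matrix $W$ with row sums $a$, where $1\le a<q$. In the model of Ref. [9], pairs with $W=0$ are joined $\epsilon$ times as often as pairs with $W=1$, where $0\le\epsilon<1$. With $J$ the all-ones matrix, this means

$$P=\theta\,\frac Wa+(1-\theta)\frac Jq,\qquad \theta=\frac{a(1-\epsilon)}{a(1-\epsilon)+q\epsilon}. \tag{2}$$

The stability threshold of Ref. [9] reads $\theta^2c=c_{\rm KS}$, with $\lambda_2$ the second eigenvalue of $W$ in magnitude.

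The model is *undetectable* if, for every estimator, the expected fraction of correctly classified vertices tends to $1/q$ as $N\to\infty$. The fraction is maximized over permutations of the labels. The estimator knows the parameters and has unlimited time.

Random deletion of edges shows that undetectability is monotone in $c$. Let $c^*$ be the supremum of the undetectable degrees. The noisy model is obtained by adding independent uniform edges to a noiseless model of degree $\theta c+O(1/N)$. Hence

$$\theta\,c^*(W,\epsilon)\ge c^*(W,0). \tag{3}$$

Let $e(S)$ count the edges inside a vertex set $S$. Let $\varrho(c)$ be the limit of $\max_{S\neq\emptyset}e(S)/|S|$ in the Erdős–Rényi graph of average degree $c$. Let $T$ be the Poisson($c$) Galton–Watson tree with root $o$, which is the local limit of $G$ for every $P$. We use three known facts.

**(F1)** There is a measurable, isomorphism-invariant rule that assigns weights $\Theta(u,v)\ge0$ to the directed edges of $T$, with $\Theta(u,v)+\Theta(v,u)=1$. Its load $\ell_c=\sum_{u\sim o}\Theta(u,o)$ has mean $c/2$ and essential supremum $\varrho(c)$ [12, Theorems 1 and 3].

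**(F2)** For $t\ge0$, the graph $G$ satisfies $N^{-1}\max_S\,(e(S)-t|S|)\to\mathbb E(\ell_c-t)_+$ in probability. This follows from the continuity and variational statements of [12, Theorem 1].

**(F3)** The function $\varrho$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$ [13, Propositions 2.1 and 2.3].

We define $\kappa$ as the inverse of $\varrho$ on $[1,\infty)$. Clearly $\varrho(c)\ge c/2$. A Chernoff bound and a union bound over $S$ give $\varrho(c)\sim c/2$ as $c\to\infty$, so $\kappa(r)\sim2r$.

## III. BAYESIAN INFERENCE OF THE CLUSTER LABELS

A *density* is a function $f\ge0$ on $[q]$ with $\langle f\rangle=1$. Let $\mu$ be a law on densities whose mean is the constant function $1$. Draw $f_1,f_2,\dots$ independently from $\mu$, draw $k\sim\mathrm{Poisson}(c)$, and put $Z=\langle\prod_{j\le k}Pf_j\rangle$. The BP update $\mathcal T\mu$ is defined by

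$$\int\varphi\,d\mathcal T\mu=\mathbb E\Big[Z\,\varphi\Big(Z^{-1}\prod_{j\le k}Pf_j\Big)\Big],$$

where the integrand is zero if $Z=0$. We call $\mu$ a *fixed point* if $\mathcal T\mu=\mu$. The *trivial* fixed point is the point mass at $1$.

With $\phi(x)=x\log x-x+1$, the Bethe functional is

$$\Phi(\mu)=V(\mu)-\frac c2B(\mu),\qquad V(\mu)=\mathbb E\phi(Z),\qquad B(\mu)=\mathbb E\phi(\langle f_1Pf_2\rangle).$$

Let $D_N(c)$ be the relative entropy of the law of $G$ with respect to the Erdős–Rényi law with edge probability $c/N$.

The following lemma combines the Aizenman–Sims–Starr scheme [16] with pinning [7,17]. Closely related statements appear in Refs. [7,8,18]. We include a proof because our $P$ may have zero entries and eigenvalues of both signs.

**Lemma 1.** *Fix $P$ and $c$.*

*(a) $\limsup_N D_N(c)/N\le\sup\Phi(\mu)$, where the supremum is over fixed points.*

*(b) If $D_N(c)=o(N)$, then $c^*\ge c$.*

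*(c) If $\liminf_N D_N(c)/N>0$, then $c^*\le c$.*

*Proof.* Consider $n$ vertices with edge probabilities $pK$, where $np\to c$. Draw $h$ uniformly from $[0,\delta]$, and reveal each label independently with probability $h$. Let $\mathcal O$ consist of $h$, the graph and the revealed labels. Let $F(n,p)$ be the relative entropy of its law with respect to its law when $K\equiv1$. Then $|F(n,c/n)-D_n(c)|\le\delta n\log q$. We take $\delta\to0$ and $n\delta\to\infty$.

*Factorization.* Fix $j$, and let $\mathcal O_j$ omit any revealed labels of the vertices $1,\dots,j$. At fixed $h$,

$$-\frac{d}{dh}H(\sigma_1,\dots,\sigma_j\mid\mathcal O_j)=(n-j)\,I(\sigma_1,\dots,\sigma_j;\sigma_{j+1}\mid\mathcal O_{j+1}).$$

Averaged over $h$, this mutual information is therefore $O(1/(n\delta))$. By Pinsker's inequality, the posterior of any fixed number of labels is asymptotically the product of its marginals.

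Let $f_v$ be the posterior density of $\sigma_v$, and let $\mu_n$ be the empirical law of the $f_v$. Along a subsequence, $\mu_n$ converges in distribution to a random law $\mu$. Its mean is $1$, because the label frequencies concentrate.

*Adding an edge.* Let $k_{12}$ be the conditional mean of $K(\sigma_1,\sigma_2)$ given all of $\mathcal O$ except the status of the pair $\{1,2\}$. Put $b(n,p)=\mathbb E\phi(k_{12})$. The chain rule, applied to one pair at a time, gives

$$\partial_pF(n,p)=\binom n2\big(b(n,p)+O(p)\big). \tag{4}$$

By random deletion of edges and Jensen's inequality, $b$ is nondecreasing in $p$. By factorization, $b(n,p)\to\mathbb EB(\mu)$.

*Adding a vertex.* Given $\mathcal O$, the likelihood ratio for a new vertex to have neighborhood $S$ is

$$\mathbb E\Big[\Big\langle\prod_{v\in S}K(\cdot,\sigma_v)\prod_{v\notin S}\frac{1-pK(\cdot,\sigma_v)}{1-p}\Big\rangle\,\Big|\,\mathcal O\Big].$$

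It is $O(q^{|S|})$, and the second product tends to $1$ in probability. Under the reference law, $S$ is a uniform set of asymptotically Poisson size. The ratio is thus $\langle\prod_{v\in S}Pf_v\rangle+o(1)$ in probability. Revealing the new label contributes at most $\delta\log q$. Dominated convergence gives

$$F(n+1,p)-F(n,p)\to\mathbb EV(\mu). \tag{5}$$

Repeat this calculation without summing over the label of the new vertex and that of one typical old vertex. It shows that the old marginal changes by $o(1)$, and that the new marginal has asymptotic conditional law $\mathcal T\mu_n$. In particular, $\mu_{n+1}-\mu_n\to0$ weakly in probability.

Exchangeability gives $\mathbb E[g(\mu_{n+1})\varphi(f_{n+1})]=\mathbb E[g(\mu_{n+1})\int\varphi\,d\mu_{n+1}]$ for all continuous $g$ and $\varphi$. In the limit, this says that $\mathcal T\mu=\mu$ almost surely.

*Part (a).* Take $\delta=N^{-1/2}$, $N^{2/3}\le n\le N$ and $p=c/(n+1)$. Equations (4) and (5), with the monotonicity of $b$, give

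$$F\big(n+1,\tfrac c{n+1}\big)-F\big(n,\tfrac cn\big)\le\sup\Phi+o(1).$$

The error is uniform in $n$, because the argument applies to every subsequence. Sum over $n$, using $F(n,c/n)=O(n)$ for the initial term.

*Part (b).* Let $0<c'<c$. Equation (4) and monotonicity give $b(N,c'/N)\to0$. Hence every limiting fixed point at degree $c'$ has $B(\mu)=0$, so $\langle fPg\rangle=1$ for all $f,g$ in its support.

The term $k=1$ of the update shows that the support contains $Pg$ whenever it contains $g$. Thus $\|Pg\|_2=1$, which forces $Pg=1$, and $\mu$ is trivial. Two typical labels are therefore asymptotically independent and uniform given $\mathcal O$. By Chebyshev's inequality, every estimator has agreement $1/q+o(1)$ under each permutation.

*Part (c).* Equation (4) and monotonicity also hold with no revealed labels, and they give $\liminf b(N,c/N)>0$. Let $\tau$ be a posterior sample, and let

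$$\Gamma(x,y)=q^2N^{-1}\,|\{v:\sigma_v=x,\ \tau_v=y\}|. \tag{6}$$

Since $\phi(x)\le(x-1)^2$,

$$b\le\mathbb E\langle(\Gamma-1)(P\otimes P)(\Gamma-1)\rangle+o(1)\le\mathbb E\|\Gamma-1\|_2^2+o(1).$$

The matrix $\Gamma/q$ is asymptotically doubly stochastic. Averaging over its Birkhoff decomposition shows that some permutation of $\tau$ has agreement at least $(1+\|\Gamma-1\|_2^2)/q-o(1)$ with $\sigma$. ∎

For $c<1$ the tree is finite, so iterating the update shows that every fixed point is trivial. Consequently $c^*\ge1$ for every $P$.

## IV. DETECTABILITY THRESHOLD

We now let $q\to\infty$. In Secs. IV A and IV B, we fix $c,m,\beta>0$ and assume that

$$\max K\le q^{m+o(1)},\qquad \lambda\le q^{-\Omega(1)}, \tag{7}$$

and that, uniformly over $f,g\ge0$,

$$\langle fPg\rangle\le2\langle f\rangle\langle g\rangle+q^{-\beta/2+o(1)}\|f\|_2\|g\|_2. \tag{8}$$

For $P=W/a$, these conditions hold if $q/a=q^{m+o(1)}$ and $c_{\rm KS}=q^{\beta+o(1)}$. For each $q$, let $\mu$ be an arbitrary fixed point.

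### A. Information flow on the tree

Generate labels $X_v$ on $T$ by the stationary Markov chain $P$. Let each vertex $v$ of depth $L$ independently send its parent a density with law $f(X_v)\mu(df)$. Compute the other messages by

$$f_{u\to v}\propto\prod_{w\sim u,\ w\ne v}Pf_{w\to u}.$$

The fixed-point equation makes these laws consistent as $L$ grows. We thus obtain messages on all directed edges of $T$.

By the Palm property of the Poisson law, the tree seen from an edge consists of two copies of this construction, whose root labels are coupled by $P$. This description is symmetric, so the mass transport identity

$$\mathbb E\sum_{u\sim o}g(u,o)=\mathbb E\sum_{u\sim o}g(o,u) \tag{9}$$

holds for nonnegative invariant functions $g$ of the decorated tree.

For $e=(u\to v)$, the *branch* $T_e$ is the component of $u$ after the edge $uv$ is removed. A *front* is a finite set $A$ of directed edges with pairwise disjoint branches.

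Take $L$ beyond all edges under consideration, and condition on the shape of the first $L$ generations. Let $Y_e$ list the messages sent from depth $L$ inside $T_e$, and put $Y_A=(Y_e)_{e\in A}$. Then $f_{u\to v}$ is the posterior density of $X_u$ given $Y_{u\to v}$.

Write $\iota(U;U')=\log_q\frac{p(U,U')}{p(U)p(U')}$ for the information density, which is a random variable. For a front $A$ and a vertex $v$ outside its branches, define

$$\nu(A)=\log_q\frac{p(Y_A)}{\prod_{e\in A}p(Y_e)},\qquad i(v,A)=\iota(X_v;Y_A).$$

These depend on $Y_A$ only through the messages along $A$, so they do not depend on $L$. We also put

$$z_{uv}=\nu(\{u\to v,\,v\to u\}),\qquad z_v=\nu(\{u\to v:u\sim v\}),$$

$$\Delta(A_1,\dots,A_k)=\nu\Big(\bigcup_jA_j\Big)-\sum_j\nu(A_j).$$

The likelihood ratios $q^{z_v}$ and $q^{z_{uv}}$ are the quantities $Z$ and $\langle f_1Pf_2\rangle$ in the Bethe functional. Therefore

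$$\frac{\Phi(\mu)}{\log q}=\mathbb E\Big[z_o-\frac12\sum_{u\sim o}z_{uo}\Big]. \tag{10}$$

We have $\nu(A)\le|A|$ and $i(v,A)\le1$, and each of these variables is below $-t$ with probability at most $q^{-t}$. We may therefore pass to a subsequence along which $T$ and this countable family of variables converge jointly in law. Equation (9) passes to the limit. The right side of (10) converges by uniform integrability.

From now on, $\nu$, $i$, $z$ and $\Delta$ denote the limiting variables. They obey pointwise versions of the usual information inequalities.

**Lemma 2.** *The following hold almost surely.*

*(R1) If every branch of $A'$ lies in a branch of $A$, then $0\le i(v,A')\le i(v,A)\le1$.*

*(R2) If $e\in A$, then $0\le\nu(A)-\nu(A\setminus\{e\})\le z_e$.*

*(R3) If $A_1,\dots,A_k$ have their branches in distinct components of $T-v$, then*

$$i\Big(v,\bigcup_jA_j\Big)=\sum_ji(v,A_j)-\Delta(A_1,\dots,A_k).$$

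*(R4) Let $\{e_1,\dots,e_k\}$ be a front. Obtain $A_j$ from $\{e_j\}$ by finitely many replacements of an edge $u\to v$ with all the edges $w\to u$, $w\ne v$. Then $\Delta(A_1,\dots,A_k)=\nu(\{e_1,\dots,e_k\})$.*

*(R5) If the branches of $A$ lie in $T_{u\to v}\setminus\{u\}$, then $i(v,A)\le(i(u,A)-\beta)_+$.*

*(R6) If the branches of $A$ lie in $T_{u\to v}$ and those of $A'$ lie in $T_{v\to u}$, then*

$$i(v,A)+i(u,A')-\Delta(A,A')\le m.$$

*Proof.* Rule (R3) holds for every $q$, by conditional independence given $X_v$. Rule (R4) also holds for every $q$, because $Y_{A_j}=Y_{e_j}$.

If $U''$ is a function of $U'$, then

$$\mathbb E\,q^{\iota(U;U'')-\iota(U;U')}=\mathbb E\,\frac{p(U\mid U'')}{p(U\mid U')}\le1.$$

By Markov's inequality, information densities are therefore monotone in the limit. Taking $U''$ constant shows that they are nonnegative. This proves (R1).

It also proves (R2). The difference there is $\iota(Y_e;Y_{A\setminus\{e\}})$, and $Y_{A\setminus\{e\}}$ is part of the observation for the reverse of $e$.

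For (R5), let $f$ be the posterior density of $X_u$ given $Y_A$. The posterior density of $X_v$ is $Pf$. By (8),

$$\Pr\big(f(X_u)\le q^s,\ Pf(X_v)\ge q^t\mid Y_A\big)=\big\langle f1_{f\le q^s}\,P1_{Pf\ge q^t}\big\rangle\le2q^{-t}+q^{(s-t-\beta)/2+o(1)}.$$

This tends to zero whenever $t>(s-\beta)_+$. Apply it to all rational $s$ and $t$.

For (R6), let also $g$ be the posterior density of $X_v$ given $Y_{A'}$, and put $Z=\langle fPg\rangle$. Given both observations, $(X_u,X_v)$ has density $f(x)g(y)K(x,y)/Z$. Thus the conditional mean of $Pf(X_v)Pg(X_u)/Z$ is at most $\max K$. Markov's inequality and (7) finish the proof. ∎

### B. Fixed points and dense subgraphs

Rule (R5) says that a message loses $\beta$ units of information on crossing an edge, unless nothing survives. To use it, we discard the edges that carry no redundant information. Along the remaining edges, information survives in both directions.

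**Proposition 3.** *Assume (7) and (8), and put $r=1+\beta/m$. Every sequence of fixed points satisfies*

$$\limsup_{q\to\infty}\frac{\Phi(\mu)}{\log q}\le m\,\mathbb E(\ell_c-r)_+. \tag{11}$$

*If $c<\kappa(r)$, then for all large $q$ every fixed point has $\Phi(\mu)\le0$. Consequently $\liminf_qc^*\ge\kappa(r)$.*

*Proof.* We work in a subsequential limit as above.

*Step 1: pruning.* Call an edge *live* if $z_e>0$. By (R2), deleting an edge that is not live from a front does not change $\nu$. For a live directed edge, define

$$A^0_{u\to v}=\{u\to v\},\qquad A^{R+1}_{u\to v}=\bigcup_{w\ne v,\ wu\text{ live}}A^R_{w\to u}.$$

These fronts arise from the replacements in (R4), followed by deletion of the edges that are not live. Hence every front of live edges satisfies

$$\Delta(A^R_{e_1},\dots,A^R_{e_k})=\nu(\{e_1,\dots,e_k\}). \tag{12}$$

Put

$$\xi^R_{u\to v}=i(v,A^R_{u\to v}),\qquad d^R_v=i\Big(v,\bigcup_{uv\text{ live}}A^R_{u\to v}\Big).$$

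By (R1), these decrease with $R$ to limits $\xi_{u\to v}$ and $d_v$ in $[0,1]$. By (R3) and (12),

$$d^R_v=\sum_{uv\text{ live}}\xi^R_{u\to v}-z_v. \tag{13}$$

Let $uv$ be live. Apply (R4) to $\{u\to v,v\to u\}$, replacing the second edge once. This gives $\nu(\{w\to v:w\ne u\})=z_v-z_{uv}$. Another use of (R3) and (12) now gives

$$i(v,A^{R+1}_{v\to u})=d^R_v-\xi^R_{u\to v}+z_{uv}. \tag{14}$$

By (R1), the left side is at most $d_v^R$. Hence $\xi^R_{u\to v}\ge z_{uv}>0$ for every $R$ and both orientations of the edge.

The positive part in (R5) can therefore be dropped, so $\xi^{R+1}_{v\to u}$ is at most the right side of (14) minus $\beta$. Put $w_{uv}=\xi_{u\to v}+\xi_{v\to u}-z_{uv}$. Letting $R\to\infty$, and also using (R6) with (12), we obtain

$$0<w_{uv}\le\min\{d_u-\beta,\ d_v-\beta,\ m\}. \tag{15}$$

*Step 2: comparison with the load.* Put $g_v=\min\{1,d_v/(m+\beta)\}$. Then $d_v\ge mr\,g_v$, and (15) implies $w_{uv}\le m\min\{g_u,g_v\}$. Equations (9), (10) and (13), together with (F1), give

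$$
\begin{aligned}
\lim\frac{\Phi(\mu)}{\log q}
&=\mathbb E\Big[\frac12\sum_{uo\text{ live}}w_{uo}-d_o\Big]\\
&\le m\,\mathbb E\Big[\sum_{u\sim o}\Theta(u,o)\min\{g_u,g_o\}-rg_o\Big]\\
&\le m\,\mathbb E[(\ell_c-r)g_o].
\end{aligned} \tag{16}
$$

This proves (11).

*Step 3: the messages are nearly trivial.* Suppose that $c<\kappa(r)$ and that $\Phi(\mu)>0$ for infinitely many $q$. Take the limit along these values. Since $\ell_c\le\varrho(c)<r$, inequality (16) forces $g_o=0$ almost surely. By (15), no edge at $o$ is live, so $z_o=0$. Rules (R1) and (R3) then give

$$\sum_{u\sim o}i(o,\{u\to o\})=i(o,\{u\to o:u\sim o\})\le1. \tag{17}$$

Before the limit, the summands are independent given $X_o$ and the degree of $o$. Their common law depends only on $X_o$. Suppose that a summand exceeds some $\eta>0$ with probability at least $\eta$ along a subsequence. By Jensen's inequality, the root has degree $k$ and all summands exceed $\eta$ with probability at least $\eta^ke^{-c}c^k/k!$. For $k>1/\eta$, this contradicts (17).

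Both sides of (17) therefore vanish. The posterior density at the root has law $\mu$, and $\lambda\le q^{-\Omega(1)}$. It follows that $\int\langle f1_{f>1/\lambda}\rangle\,d\mu\to0$.

Put $t_j=\int\|P^jf-1\|_1\,d\mu$. Splitting $f$ at height $1/\lambda$ gives

$$t_1\le2\int\langle f1_{f>1/\lambda}\rangle\,d\mu+\sqrt\lambda\to0.$$

*Step 4: the messages are exactly trivial.* This is a local stability estimate in the spirit of Ref. [19], with a radius that does not depend on $q$. Put

$$s(x)=\int|Pf(x)-1|\,d\mu,\qquad s_0(x)=\int|f(x)-1|\,d\mu.$$

Both functions are at most $2$, and $s\le Ps_0$. Hence

$$\langle s^2\rangle\le2t_1,\qquad\langle s^2\rangle\le t_0^2+2\lambda^2t_0. \tag{18}$$

In the BP update, expand

$$\prod_{l\le k}Pf_l=1+\sum_{l\le k}(Pf_l-1)+\mathcal R.$$

Then $Z=1+\langle\mathcal R\rangle$. The factorial moments of the Poisson law give

$$\mathbb E|\mathcal R(x)|\le e^{cs(x)}-1-cs(x)\le Cs(x)^2,$$

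where $C$ depends only on $c$. The fixed-point equation yields

$$t_j=\mathbb E\Big\|P^j\prod_{l\le k}Pf_l-Z\Big\|_1\le c\,t_{j+1}+2C\langle s^2\rangle. \tag{19}$$

The case $j=0$ and the first bound in (18) show that $t_0\to0$.

By (7), we can fix $j$ with $\lambda^j\sqrt q\to0$. We have $t_j\le\lambda^j\sqrt q\,t_0$. Iterating (19) and using the second bound in (18), we find

$$t_0\le c^j\lambda^j\sqrt q\,t_0+O(t_0^2+\lambda^2t_0)=o(1)\,t_0.$$

Thus $t_0=0$ for large $q$. Then $\mu$ is trivial and $\Phi(\mu)=0$, a contradiction. The claim about $c^*$ follows from Lemma 1(a) and (b). ∎

### C. Dense module graphs and the general lower bound

Proposition 3 concerns bounded $c$. When $r_-$ diverges, we use a second moment truncated on subgraph densities, as in Ref. [13].

**Proposition 4.** *Let $\epsilon=0$ and $a\le q/2$. If $r_-\to\infty$, then $c^*\ge(2-o(1))r_-$.*

*Proof.* Put $M=q/a=\max K$ and $\Lambda=\log c_{\rm KS}=\log\lambda^{-2}$. Then $\Lambda\to\infty$ and $\log M=o(\Lambda)$. Fix a small $\eta>0$, and set

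$$c=2(1-3\eta)\Lambda/\log M,\qquad A=e^{(1-\eta)\Lambda}.$$

Eventually $\varrho(c)\log M\le(1-2\eta)\Lambda$. By Lemma 1(b), it suffices to prove $D_N(c)=o(N)$.

Condition the model on two events. The first is that all class sizes are within $N^{2/3}$ of $N/q$. The second, $\mathcal G$, is that $e(S)\le\varrho(c)|S|+o(N)$ for all $S$. By (F2), the error term can be chosen so that both events have probability $1-o(1)$.

Let $\mathcal L_\sigma$ be the likelihood ratio of $G$ given the labels. Since $\log\mathcal L_\sigma\le|E(G)|\log q+O(N)$, convexity shows that the discarded event contributes at most $o(N)$ to $D_N$. It remains to show that the conditioned likelihood ratio has second moment $e^{o(N)}$ under the Erdős–Rényi law.

Take two balanced labelings $\sigma,\tau$ with overlap $\Gamma$ as in (6). Put

$$s=\langle\phi(\Gamma)\rangle,\qquad H=\Gamma1_{\Gamma>A},\qquad\vartheta=\langle H\rangle,\qquad Q=P\otimes P.$$

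Let $S$ consist of the $\vartheta N$ vertices with $\Gamma(\sigma_v,\tau_v)>A$. We have $1_{\mathcal G}\le M^{\varrho(c)|S|-e(S)+o(N)}$. Independence of the edges gives

$$\mathbb E[\mathcal L_\sigma\mathcal L_\tau1_{\mathcal G}]\le\exp\big(N[\varrho(c)\vartheta\log M+c\,\mathcal E/2]+o(N)\big),$$

where

$$\mathcal E=\langle\Gamma Q\Gamma\rangle-1-\langle HQH\rangle+\langle HQH\rangle/M.$$

There are polynomially many overlaps, and each has probability $e^{-Ns+o(N)}$. By continuity, it suffices to prove

$$\varrho(c)\vartheta\log M+c\,\mathcal E/2\le s \tag{20}$$

when both marginals of $\Gamma$ are exactly uniform.

Let $U=\Gamma-H-1$. We have $\phi(x)\ge(x-1)^2/(2A)$ for $x\le A$, and $\phi(x)\ge x(\log A-1)$ for $x>A$. Hence

$$\|U\|_2^2\le2As,\qquad\vartheta\le s/(\log A-1).$$

Let $\Pi$ project onto functions whose two marginals vanish, so that $\Gamma-1=\Pi H+\Pi U$. The marginals $h,h'$ of $H$ take values in $[0,1]$ and have mean $\vartheta$. Therefore

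$$\langle HQH\rangle\ge\vartheta^2-2\lambda\vartheta+\langle\Pi H\,Q\,\Pi H\rangle,\qquad\frac{\langle HQH\rangle}M\le\langle hPh\rangle\le\vartheta^2+\lambda\vartheta.$$

The function $(I\otimes P)H$ takes values in $[0,M]$ and has mean $\vartheta$. Thus

$$\langle\Pi U\,Q\,\Pi H\rangle\le\|(P\otimes I)\Pi U\|_2\,\|(I\otimes P)H\|_2\le\lambda\|U\|_2\sqrt{M\vartheta}.$$

Combining these estimates, we obtain

$$\mathcal E\le3\lambda\vartheta+\lambda^2\|U\|_2^2+2\lambda\|U\|_2\sqrt{M\vartheta}\le e^{-(\eta/2-o(1))\Lambda}s.$$

Since $c=O(\Lambda)$, the left side of (20) is at most $\big(\frac{1-2\eta}{1-\eta}+o(1)\big)s$, uniformly in $\Gamma$. ∎

Together, the two propositions give the general bound.

**Theorem 1.** *Let $q\to\infty$ along regular module graphs with $a\le q/2$ and $\lambda_2^2\le aq^{1-\delta}$ for a fixed $\delta>0$. Then, uniformly in $\epsilon\in[0,1)$,*

$$\theta\,c^*\ge(1-o(1))\;\kappa\!\left(1+\frac{\log(a^2/\lambda_2^2)}{\log(q/a)}\right).$$

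*Proof.* By (3), we may take $\epsilon=0$. The trace of $W^2$ gives $\lambda_2^2\ge a(q-a)/(q-1)$, so $1\le c_{\rm KS}\le2a$. Pass to a subsequence with $\log_q(q/a)\to m$ and $\log_qc_{\rm KS}\to\beta$. The hypothesis says that $m+\beta\ge\delta$.

If $\beta=0$, then $r_-\to1$, and $c^*\ge1$ suffices. If $m,\beta>0$, apply Proposition 3. If $m=0$, then $r_-\to\infty$, and Proposition 4 applies. ∎

The spectral hypothesis is mild. It holds automatically when $a\le q^{1-\delta}$, because $|\lambda_2|\le a$.

### D. Solvable cases

To show that Theorem 1 cannot be improved, we need an upper bound. The following one adapts the dense-subgraph test of Ref. [13].

**Lemma 5.** *For every regular module graph,*

$$\liminf_N\frac{D_N(c)}N\ge\log(q/a)\,\mathbb E(\ell_{\theta c}-r_+)_+-\log2-\frac c2.$$

*Proof.* Consider pairs $(S,\tau)$, where $\tau:S\to[q]$ uses each label at most $N/q+N^{2/3}$ times. Let $e(S,\tau)$ count the edges $uv$ inside $S$ with $W(\tau_u,\tau_v)=1$. Put

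$$Y=\sum_{S,\tau}q^{-|S|}(q/a)^{e(S,\tau)}\ge1.$$

For each $(S,\tau)$, at most $(1+o(1))N^2a/(2q)$ vertex pairs can contribute. Hence the Erdős–Rényi mean of $Y$ is at most $2^Ne^{cN/2+o(N)}$.

In the block model, the edges consistent with $W$ contain a noiseless model of degree $\theta c$. Take $\tau=\sigma|_S$, and note that $\log q=r_+\log(q/a)$. By (F2), with high probability

$$\log Y\ge N\log(q/a)\,\mathbb E(\ell_{\theta c}-r_+)_+-o(N).$$

Finally, $D_N$ is at least the block-model mean of $\log Y$ minus the logarithm of the Erdős–Rényi mean of $Y$. ∎

**Theorem 2.** *Fix $0<\beta\le\alpha<1$ and $\theta\in(0,1]$. Consider all sequences of regular module graphs with $q\to\infty$, $a=q^{\alpha+o(1)}$ and $c_{\rm KS}=q^{\beta+o(1)}$, with $\epsilon$ determined by (2). The set of limit points of $\theta c^*$ is exactly*

$$\left[\kappa\Big(1+\frac\beta{1-\alpha}\Big),\ \kappa\Big(1+\frac\alpha{1-\alpha}\Big)\right].$$

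*Proof.* Theorem 1 gives the lower bound. If $\theta c$ exceeds the right endpoint, the expectation in Lemma 5 has a positive limit, while $\log(q/a)\to\infty$. Lemma 1(c) then gives the upper bound.

It remains to realize $\kappa(1+\beta'/(1-\alpha))$ for each $\beta'\in[\beta,\alpha]$. Let $t\to\infty$, and choose integers

$$q_1\sim t^{1-\alpha+\beta'}\ \text{(even)},\qquad a_1\sim t^{\beta'},\qquad k\sim t^{\alpha-\beta'}.$$

Choose an $a_1$-element set $A\subset\mathbb Z_{q_1}$ uniformly, subject to its even elements outnumbering its odd elements by $\eta a_1$, where $\eta\sim t^{-\beta/2}$. Put

$$W_1(x,y)=1_{x+y\in A},\qquad W=W_1\otimes J_k.$$

The singular values of $W_1$ are the moduli of the character sums over $A$. The constant character gives $a_1$, and the parity character $\chi$ gives $\eta a_1$. Every other character has mean zero on each parity class.

Apply Hoeffding's inequality for sampling without replacement [20] to the real and imaginary parts of these other sums. A union bound yields a set $A$ for which all of them have modulus at most $2\sqrt{a_1\log(4q_1)}$.

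For this choice, $W$ has $q\sim t$, $a\sim t^\alpha$ and $c_{\rm KS}=t^{\beta+o(1)}$. For $P=W/a$ and $f,g\ge0$, the parity character contributes $\eta\langle f\chi\rangle\langle g\chi\rangle\le\langle f\rangle\langle g\rangle$ to $\langle fPg\rangle$. Hence (7) holds with $m=1-\alpha$, and (8) holds with $\beta'$ in place of $\beta$. Proposition 3 and (3) give

$$\liminf\theta c^*\ge\kappa\big(1+\beta'/(1-\alpha)\big).$$

The matrices $W$ and $W_1$ generate the same law of $G$, so they have the same $D_N$. For $W_1$, we have $r_+\to1+\beta'/(1-\alpha)$. Lemma 5 for $W_1$ and Lemma 1(c) for $W$ give the matching upper bound. ∎

The interval is a single point exactly when $\beta=\alpha$. In this case we also obtain the mutual information.

**Corollary 6.** *Let $0<\alpha<1$, and let $q\to\infty$ along regular module graphs with $a=q^{\alpha+o(1)}$ and $|\lambda_2|\le a^{1/2+o(1)}$. For fixed $\theta\in(0,1]$,*

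$$\theta c^*\to\kappa\big(1/(1-\alpha)\big).$$

*For $\epsilon=0$ and fixed $c$,*

$$\frac{I(\sigma;G)}{N\log q}\to\mathbb E\min\{1,(1-\alpha)\ell_c\},$$

*where the upper or lower limit in $N$ is taken first.*

*Proof.* The hypothesis and the trace bound give $\beta=\alpha$, so the first claim is part of Theorem 2. For the second, a direct calculation gives

$$I(\sigma;G)=\frac{cN}2\log(q/a)-D_N(c)+O(1).$$

Lemma 1(a) with (11) bounds $D_N/(N\log q)$ from above, and Lemma 5 bounds it from below. Both bounds tend to $\mathbb E((1-\alpha)\ell_c-1)_+$. Now use $\mathbb E\ell_c=c/2$. ∎

As an explicit example, fix $k\ge2$. Let the clusters be the points of the $k$-dimensional projective space over $\mathbb F_p$, and join two points when they are orthogonal. Then $q\sim p^k$, $a\sim p^{k-1}$, and $W^2-p^{k-1}I$ is a multiple of $J$. Thus $c_{\rm KS}\sim p^{k-1}$ diverges with $p$.

By Corollary 6, the noiseless threshold instead converges to $\kappa(k)$, the $k$-orientability threshold [21]. For projective planes this is $\kappa(2)\approx3.588$. The impossibility criteria quoted in Sec. I cannot pass $2$ in this limit, and the first-moment bound is $4$.

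## V. SUMMARY AND DISCUSSION

We determined what the number of clusters, the degree and the second eigenvalue of a large regular module graph imply about detectability. When $a$, $q/a$ and $c_{\rm KS}$ grow as positive powers of $q$, these data guarantee impossibility at every noise level asymptotically up to $\kappa(r_-)$, and no further. This value stays bounded while $c_{\rm KS}$ diverges. Almost all of the range $c<c_{\rm KS}$ is therefore detectable without noise.

The examples also qualify the role of hierarchy discussed in Ref. [9]. The lowest threshold is attained by splitting each cluster of a smaller expander into identical copies. In contrast, the case $\beta'=\alpha$ shows that one outlying eigenvalue can lower $c_{\rm KS}$ by a power of $q$ without changing the limiting threshold.

Our results assume equal cluster sizes and equal expected degrees, and the compactness argument gives no rate of convergence in $q$. The estimator in Lemma 1 samples the posterior, which may take exponential time. We have not proved that detection between $c^*$ and the linear stability threshold is computationally hard.
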